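# PageRank Is Optimal for Coordination Games with Loyal Customers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Coordination Game model of Zhang and Zhang, influence maximization has a constant-factor approximation when the distribution function $F$ of the thresholds is concave. We ask what happens when customers' valuations of the *old* product are heavy-tailed, so that concavity fails at every node. Suppose that $ax\le F(x)<x$ on $(0,1)$, that $F$ has slope $a$ at $0$, and that $1-F(1-y)$ has order $y^b$, where $0<a,b<1$. Put $\kappa=\ln a/\ln b$. We prove that on every undirected graph, the influence of $k$ seeds equals their total PageRank with damping factor $a$, up to a factor $O(\log^\kappa 2k)$. Ranking by PageRank therefore approximates the optimum within this factor. We also prove that an $o(\log^\kappa n)$-approximation is NP-hard. For power-law valuations of infinite mean, the optimal ratio is $\Theta(\log n)$.

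## 1 Introduction

A new product spreads through a social network when people gain more by coordinating with its users than with the users of the old product. Zhang and Zhang [1] describe this process by the Coordination Game (CG) model, in which random payoffs determine random thresholds. They obtain a $(1-1/e-\epsilon)$-approximation for concave threshold distributions. They also recover the Linear Threshold (LT) model [2] by giving the payoff of the new product a power law.

In this paper, we give the power law to the old product instead. This describes a market with very loyal customers. When the mean payoff is infinite, the threshold distribution is strictly convex. Seeds then reinforce one another, and the guarantee of [1] does not apply. How well can they be chosen?

Known results for nonsubmodular cascades suggest polynomial hardness, and we confirm this for directed networks. For undirected networks the answer is logarithmic. The optimal algorithm is PageRank, which appears in [1] as a baseline, provided that its damping factor equals the density of the thresholds at zero. More generally, we determine the optimal ratio up to a constant factor for a two-parameter class of distributions. It is $\Theta(\log^\kappa n)$, and the exponents $\kappa$ that occur are dense in $(0,\infty)$.

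**Related Work.** The coordination game on a network goes back to Morris [3]. Kempe et al. [2] and Mossel and Roch [4] give the theory of submodular cascades. Schoenebeck and Tao [5] prove polynomial hardness for every fixed 2-quasi-submodular function of the *number* of active neighbors. Li et al. [6] obtain the ratio $(1-\epsilon)^\ell(1-1/e)$ when $\ell$ nodes are $\epsilon$-almost submodular, and prove polynomial hardness when $\ell$ is polynomially large. Like our reduction, these hardness proofs amplify a gap through layers of gadgets.

In the undirected LT model, a seed activates at most its degree many other nodes in expectation [7, 8]. This gives the ratio $\Delta+1$ for our class, where $\Delta$ is the maximum degree. We know of no earlier subpolynomial guarantee for this class on general undirected graphs.

Venkatramanan and Kumar [9] express LT influence through self-avoiding paths and show that PageRank is optimal in some special cases. We use their device of deleting a node before computing its activation probability. Xiang et al. [10] relate PageRank to a linear influence model. Our comparison holds for a nonlinear cascade on every undirected graph.

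## 2 Model

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes, none of them isolated, and let $d_v$ be the degree of $v$. Node $v$ earns $p_{vA}$ for each neighbor with which it shares the old product $A$, and $p_{vB}$ for each neighbor with which it shares the new product $B$. Users of $B$ are called *active*. Thus $v$ becomes active once the active fraction of its neighbors reaches
$$\delta_v=\frac{p_{vA}}{p_{vA}+p_{vB}}.$$

The $\delta_v$ are i.i.d. with a continuous distribution function $F$ on $[0,1]$. Equivalently, $v$ draws a uniform $U_v\in(0,1)$ and becomes active once its active fraction $x$ satisfies $U_v\le F(x)$. In this form, the final active set grows when $F$ increases or any $U_v$ decreases.

**Influence Maximization Problem.** The nodes of a seed set $S$ are active from the start. Let $\sigma(S)$ be the expected final number of active nodes. Given $G$ and $k$, we maximize $\sigma(S)$ subject to $|S|\le k$.

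**Loyal Thresholds.** We say that $F$ has the *loyal threshold property* with parameters $a,b\in(0,1)$ if

1. $ax\le F(x)<x$ for $0<x<1$;
2. $F(x)=ax+O(x^2)$ as $x\to0$;
3. $1-F(1-y)=\Theta(y^b)$ as $y\to0$.

We fix such an $F$ and put $\kappa=\ln a/\ln b$. Constants may depend on $F$, but not on $G$ or $S$. In statements about computation, $a$ and $b$ are rational. Every pair $(a,b)$ occurs, for example with
$$F(x)=ax+\frac{1-a}{1-b}\big(1-(1-x)^b-bx\big).$$

**Power-Law Model.** Let $p_{vB}=1$, and let $p_{vA}$ have density $(\gamma-1)(x+1)^{-\gamma}$ on $[0,\infty)$. This is the example of [1] with the two products exchanged. It gives
$$F(x)=1-(1-x)^{\gamma-1}.$$
For $\gamma\ge2$, $F$ is concave. For $1<\gamma<2$, it is strictly convex and loyal, with $a=b=\gamma-1$ and $\kappa=1$.

**Hardness.** Loyal thresholds rule out a constant ratio.

**Theorem 2.1.** *For every loyal $F$ there is $c>0$ such that approximating influence maximization on undirected graphs within a factor $c(\ln n)^\kappa$ is NP-hard. This holds even when $k\ge\sqrt n$.*

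The exponent has a simple source. A fraction $y$ of holdouts in one layer of a network leaves a fraction of about $y^b$ in the next. A layer that is active up to a polynomially small fraction therefore keeps the cascade saturated for about $T=\ln\ln n/\ln(1/b)$ layers. An unsaturated cascade shrinks over those layers by a factor of order $a^{-T}=(\ln n)^\kappa$.

## 3 Algorithms

**PageRank.** Let $P(v,u)=1/d_v$ for $u\in N(v)$, and $P(v,u)=0$ otherwise. The unnormalized PageRank with damping factor $a$ is
$$r(u)=\sum_{t\ge0}a^t\sum_{v\in V}P^t(v,u),\qquad r(S)=\sum_{u\in S}r(u).$$
Let $Z_0,Z_1,\dots$ be the simple random walk. Since $d_vP^t(v,u)=d_uP^t(u,v)$,
$$\frac{r(u)}{d_u}=\mathbb E_u\sum_{t\ge0}\frac{a^t}{d_{Z_t}}\le\frac1{1-a}.\tag{1}$$

To compare $\sigma$ with $r$, we change coordinates so that $F$ acts at most like multiplication by $a$. This is Koenigs' linearization [11], with some slack added near $x=1$. Write $z=z(x)=\ln\frac1{1-x}$.

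**Lemma 3.1.** *If $F$ is loyal and convex, there is a convex increasing function $\varphi:[0,1)\to[0,\infty)$ such that:*

1. *$\varphi(x)\ge x$ everywhere, and $\varphi(x)=x+O(x^2)$ near $0$;*
2. *$\varphi(F(x))\le a\varphi(x)$ everywhere;*
3. *near $1$, we have $\varphi(x)=\Theta(z^\kappa)$, $(1-x)\varphi'(x)=O(z^{\kappa-1})$ and $\varphi(F(x))\le a(1-z^{-1/4})\varphi(x)$.*

The neighbors of a node can be strongly correlated, so their active fraction need not concentrate. The next lemma replaces concentration by an approximate Jensen inequality. Its error is relative, which allows us to sum over nodes that are rarely reached.

**Lemma 3.2.** *Let $m\ge3$, and let $U_1,\dots,U_m$ be independent and uniform on $(0,1)$. Let $\pi_i\in[0,1]$ be a function of $(U_j)_{j\ne i}$, and put $X=\frac1m\sum_i\mathbb I(U_i\le\pi_i)$. Suppose that*

1. *$X$ is nonincreasing in each $U_i$;*
2. *there are constants $0\le\pi_i^0\le\pi_i$ such that $X>0$ implies $U_i\le\pi_i^0$ for some $i$.*

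*Then for every $t\in(0,1)$,*
$$\mathbb E(X-t)_+\le\frac1m\sum_i\mathbb E(\pi_i-t)_++10\sqrt{\frac{(1-t)\ln m}{m}}\,\Pr[X>t]+2m^{-7}\,\mathbb EX.$$

These lemmas lead to our main result, which does not require $F$ to be convex.

**Theorem 3.3.** *For every loyal $F$ there are $c,C>0$ such that, for every undirected graph and every nonempty seed set $S$,*
$$c\,r(S)\le\sigma(S)\le C\Lambda\,r(S),\qquad\text{where }\Lambda=\big(\ln(2\min\{|S|,\Delta\})\big)^\kappa.$$

In particular, the influence of a single node is within a constant factor of its PageRank. Seeds acting together exceed the sum of their separate influences by a factor of at most $O(\Lambda)$.

**Algorithm 1:** `PageRank`$(k,a)$

1. Set $\hat r(u)=1$ for all $u$.
2. Repeat $\lceil\log_{1/a}\frac{2n}{1-a}\rceil$ times: simultaneously set $\hat r(u)=1+a\sum_{v\in N(u)}\hat r(v)/d_v$ for all $u$.
3. Output the $k$ nodes with the largest $\hat r$.

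The omitted tail of the series for $r(u)$ is at most $1/2$, and $r(u)\ge1$. Hence $r/2\le\hat r\le r$, and Theorems 2.1 and 3.3 give the following.

**Corollary 3.4.** *Algorithm 1 uses $O(|E|\log n)$ arithmetic operations and has approximation ratio $O(\log^\kappa(2\min\{k,\Delta\}))$. Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time ratio in terms of $n$ is $\Theta(\log^\kappa n)$. In the Power-Law Model with rational $1<\gamma<2$, it is $\Theta(\log n)$.*

## 4 Comparisons

We compare Algorithm 1 with two natural variations in the worst case.

**Other Damping Factors.** The damping factor is usually set by convention. Here only one value works.

**Proposition 4.1.** *For every fixed $a'\in(0,1)$ with $a'\ne a$, ranking by PageRank with damping factor $a'$ loses a factor $n^{\Omega(1)}$ on some undirected graphs, even for $k=1$.*

**Directed Networks.** Suppose that each node responds to the active fraction of its in-neighbors. Then no algorithm does well.

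**Proposition 4.2.** *For every loyal $F$ and every $\epsilon'>0$, approximating the optimal influence on directed graphs within $n^{1-\epsilon'}$ is NP-hard.*

## 5 Conclusions

We have determined the approximability of influence maximization under loyal thresholds, up to a constant factor. The lower end of the threshold distribution selects the algorithm, and the two ends together fix its ratio. Our results do not cover distributions with zero density at $0$ or bounded density at $1$, such as the case $F(x)=x^2$ tested in [1].

## A Proof of Theorem 2.1

For some $\epsilon\in(0,1)$, the following problem is NP-hard [12]: given a cubic graph $H$ on $N$ nodes and an integer $k_0\ge N/2$, distinguish whether $H$ has a vertex cover of size $k_0$ or has none of size at most $(1+\epsilon)k_0$. We may assume that $N$ is large.

**Construction.** Choose $C_0\ge1$ with $1-F(1-y)\le C_0y^b$ on $[0,1]$. Choose a power of two $K$ with $K\ge C_0(3K)^b+1$ and $K\ge8C_0$. Let $Q=2^L$ be the least power of two that is at least $N^2$, and put
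$$q=Q^4,\qquad c_0=b(1-b)/4,\qquad y_i=KQ^{-c_0b^i}.$$
Let $T$ be the largest index with $y_T\le1/2$. Then $b^T=\Theta(1/L)$, so $T=\Theta(\log L)$ and $a^T=\Theta(L^{-\kappa})$.

The *core* is $V(H)\times\mathbb F_q^2$. The *cloud* of $u\in V(H)$ is $\{u\}\times\mathbb F_q^2$. Two clouds are completely joined when their nodes are adjacent in $H$.

For each of the $q^2+q$ lines $\ell$ of $\mathbb F_q^2$, attach $Q$ *lanes*. A lane starts at the core set $V_0=V(H)\times\ell$ and has new blocks $V_1,\dots,V_T$ of sizes $|V_i|=2^{\lceil(1+b^i)L\rceil}$. Consecutive blocks are completely joined. Each node of $V_T$ has $Q$ private leaves. The budget is $k=k_0q^2$.

There are $\Gamma=Q(q^2+q)$ lanes, each with $M=Q|V_T|\ge Q^2$ leaves. We have $Q\le n=O(Q^{12})$ and $k\ge Q^8\ge\sqrt n$. We use three facts.

- A core node has at most $4q^2/Q$ neighbors outside the core. They form at most a $2/Q$ fraction of its neighbors, and its degree is at most $4q^2$.
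- For a node of $V_i$ with $i\ge1$, the fraction of its neighbors outside $V_{i-1}$ is at most $2Q^{-(1-b^2)b^{i-1}}\le2y_{i-1}$.
- Call a lane *typical* if, in each new block, the empirical distribution function of the thresholds is uniformly within $Q^{-1/3}$ of $F$. By the Dvoretzky–Kiefer–Wolfowitz inequality [13], this fails with probability at most $2T\exp(-2Q^{1/3})$.

**A small cover gives large influence.** Seed the clouds of a vertex cover of size $k_0$. Every other core node has all of its core neighbors seeded. It therefore stays inactive with probability at most $C_0(2/Q)^b\le y_0/4$. By Markov's inequality, the final inactive fraction of a given $V_0$ is at most $y_0$ with probability at least $3/4$.

In a typical lane, if the final inactive fraction of $V_{i-1}$ is at most $y_{i-1}$, then that of $V_i$ is at most
$$C_0(3y_{i-1})^b+Q^{-1/3}\le y_i.$$
So with probability $3/4-o(1)$, at least half of $V_T$ becomes active, together with its leaves. Hence the optimum is at least $\Gamma M/4$.

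**Large influence gives a small cover.** Fix any $S$ with $|S|\le k$. Call $u\in V(H)$ *full* if more than a $1-\epsilon/4$ fraction of its cloud is seeded. At most $(1+\epsilon/2)k_0$ nodes are full. Take a maximal matching among the other nodes. If it has at most $\epsilon k_0/4$ edges, its endpoints and the full nodes form a vertex cover of size at most $(1+\epsilon)k_0$.

Suppose that the matching is larger, so that it has at least $\epsilon N/8$ edges. We show that $\sigma(S)=O(a^T\Gamma M)$.

Since $b<1$, there is a constant $\eta\in(0,1)$ with $\frac\epsilon8(1-F(1-\eta))\ge4\eta$. Let $I$ be the set of non-seeds in matched clouds whose thresholds exceed $1-\eta$. By Chernoff's bound, with probability $1-Ne^{-\Omega(q^2)}$ every matched cloud contains at least $4\eta q^2$ nodes of $I$. Assume this holds. Each node of $I$ then has at least an $\eta$ fraction of its neighbors in $I$. No node of $I$ can be the first of them to activate, so all of $I$ stays inactive. Moreover, $I$ contains at least an $\epsilon\eta$ fraction of the core.

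Two points of $\mathbb F_q^2$ lie on exactly one line. It follows that the average of a $[0,1]$-valued function over a random line has the global average as its mean, and variance at most $1/q$. Apply this to the density of $I$ in $V(H)\times\{p\}$, as a function of the point $p$. By Chebyshev's inequality, for all but an $O(1/q)$ fraction of the lines, the active fraction of $V_0$ never exceeds $x_0=1-\epsilon\eta/2$.

Consider a typical lane on such a line, with no seed among its new nodes. Put $x_i=(1+1/T)F(x_{i-1})$. The ratio $F(x)/x$ is bounded away from $1$ on $(0,x_0]$, so the $x_i$ decrease geometrically for large $T$. Since $F(x)\le ax(1+Cx)$, we get $x_T=O(a^T)$. Also $F(x_{i-1})/T\ge a^Tx_0/T\ge Q^{-1/3}$.

We claim that the active fraction of $V_i$ never exceeds $x_i$, and use induction on time. An inactive node of $V_i$ sees an active fraction of at most $x_{i-1}$, because $x_{i+1}\le x_{i-1}$ and its own leaves, if any, are inactive. So every node of $V_i$ that activates has threshold at most $x_{i-1}$. These nodes form a fraction at most $F(x_{i-1})+Q^{-1/3}\le x_i$, which proves the claim.

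Such a lane contributes at most $x_TM+2TQ^{1+b}=O(a^TM)$ active nodes. Any lane has $O(M)$ new nodes. At most $Nq^2\le\Gamma/\sqrt Q$ lanes have a seed among their new nodes, and the core has at most $\Gamma$ nodes. All the exceptional fractions and probabilities above are $o(a^T)$. Therefore $\sigma(S)=O(a^T\Gamma M)$.

The two cases differ by a factor $\Omega(a^{-T})=\Omega(\ln^\kappa n)$. When $H$ has a cover of size $k_0$, any seed set within a sufficiently small multiple of this factor of the optimum yields a cover of size at most $(1+\epsilon)k_0$ in polynomial time. ∎

## B Proof of Lemma 3.1

Let $F^t$ be the $t$-th iterate of $F$. On any interval $[0,x_0]$ with $x_0<1$, the iterates tend to $0$ geometrically, and $1\le F(x)/(ax)\le1+Cx$. Hence the convex functions $a^{-t}F^t$ increase to a finite convex limit $\varphi_1$. It satisfies assertion 1 and $\varphi_1\circ F=a\varphi_1$.

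We have $z(F(x))\le bz+C_0$ for a constant $C_0\ge0$. So $z$ becomes bounded after $\lceil\ln z/\ln(1/b)\rceil$ iterations, and $\varphi_1(x)=O(z^\kappa)$ near $1$.

For a large constant $z_0$, define
$$h(z)=z^\kappa-z_0^{1/4}z^{\kappa-1/4}\quad(z\ge z_0),\qquad h(z)=0\quad(z<z_0).$$
For $z>z_0$ we have $h'(z)\ge\min\{\kappa,1/4\}z^{\kappa-1}$ and $h''(z)=O(z^{\kappa-2})$, uniformly in $z_0$. So $h'(z)e^z$ is nondecreasing when $z_0$ is large. This says that $h(z(x))$ is convex in $x$.

Suppose that $z(F(x))>z_0$. Then $z>z_0$ as well. Using $b^\kappa=a$,
$$h(z(F(x)))\le h(bz+C_0)=a\,h(z)-a(b^{-1/4}-1)z_0^{1/4}z^{\kappa-1/4}+O(z^{\kappa-1}),$$
again uniformly in $z_0$. For large $z_0$, this is at most
$$a\,h(z)-az^{\kappa-1/4}\le a(1-z^{-1/4})h(z).$$
If instead $z(F(x))\le z_0$, then $h(z(F(x)))=0$.

Now take $\varphi(x)=\max\{\varphi_1(x),C_1h(z(x))\}$, with $C_1$ so large that the second term is the maximum near $1$. The first term is the maximum near $0$, and all three assertions follow. ∎

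## C Proof of Lemma 3.2

Put $y=1-t$, $\theta=\min\{y,1/2\}$, $f=\mathbb I(X>t)$ and $\eta_i=\min\{1-\pi_i,y\}$. Then $1-X\ge\frac1m\sum_i\mathbb I(U_i>1-\eta_i)$ and $y-\eta_i=(\pi_i-t)_+$. Therefore
$$(X-t)_+=\big(y-(1-X)\big)f\le\frac1m\sum_i(\pi_i-t)_++\frac1m\sum_i\big(\eta_i-\mathbb I(U_i>1-\eta_i)\big)f.\tag{2}$$

Fix all variables except $U_i$. This fixes $\eta_i$. The function
$$\chi(\eta)=\mathbb E_{U_i}\big[(\eta-\mathbb I(U_i>1-\eta))f\big]$$
vanishes at $0$ and $1$. It is concave, because $f$ is nonincreasing in $U_i$. Either $\eta_i\le\theta\le1/2$ or $\theta=1/2$, and in both cases concavity gives $\chi(\eta_i)\le2\chi(\theta)$. So the last term of (2) has expectation at most $\frac2m\mathbb E[Yf]$, where
$$Y=\sum_i\big(\theta-\mathbb I(U_i>1-\theta)\big).$$

Let $\lambda=\sqrt{m\theta\ln m}\ge\theta$. If $Y>5\lambda$, then the sum without its $i$-th term exceeds $4\lambda$. The latter event is independent of $U_i$. By the lower-tail Chernoff bound, its probability is at most $\exp(-16\lambda^2/(2m\theta))=m^{-8}$. By assumption 2,
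$$\Pr[Y>5\lambda,\ X>0]\le m^{-8}\sum_i\pi_i^0\le m^{-7}\,\mathbb EX.$$
Since $Y\le m$, we get $\mathbb E[Yf]\le5\lambda\Pr[X>t]+m^{-6}\,\mathbb EX$. Substituting into (2) proves the lemma. ∎

## D Proof of Theorem 3.3

### Lower bound

Since $F(x)\ge ax$, the process dominates the LT model with weights $a/d_v$. By [2], that model has the following description. Each non-seed $v$ independently points to at most one neighbor, choosing each with probability $a/d_v$. A node is active if its chain of pointers reaches $S$. Let $q_v$ be the probability of this event, and put $\rho(v)=r(v)/d_v$.

For $v\notin S$, we have $q_v=\frac a{d_v}\sum_{u\in N(v)}q_u^{(v)}$, where $q_u^{(v)}$ counts only chains that avoid $v$. Splitting the other chains at $v$ gives
$$q_u-q_u^{(v)}\le q_v\sum_{t\ge0}a^tP^t(u,v).$$
Summing over $u$ yields $a(Pq)(v)\le(1+a\rho(v))q_v$. Seeds have $q_v=1$, so at every node
$$(1+a\rho)q-aPq\ge(1-a)\mathbf 1_S.\tag{3}$$

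Let $g(x)=xe^{ax/(1-a)}$. This function is convex on $[0,\infty)$, and $ag(x/a)=e^xg(x)\ge(1+ax)g(x)$. By (1), $\rho$ is bounded and satisfies $\rho(v)=1/d_v+a(P\rho)(v)$. Jensen's inequality and the Lipschitz property of $g$ on bounded intervals give
$$a\big(P(g\circ\rho)\big)(v)\ge a\,g\Big(\frac{\rho(v)-1/d_v}{a}\Big)\ge(1+a\rho(v))\,g(\rho(v))-\frac C{d_v}.$$
Multiply (3) by $d_vg(\rho(v))$, sum over $v$, and use reversibility to move $P$ from $q$ to $g\circ\rho$. We obtain
$$(1-a)r(S)\le(1-a)\sum_{v\in S}d_vg(\rho(v))\le C\sum_vq_v\le C\sigma(S).$$

### Upper bound

**Step 0: We may assume that $F$ is convex.** Choose $K\ge1$ with $F(x)\le ax+Kx^2$ on $[0,1]$, and put $x_1=(1-a)/(2K)$. Let $g_1(x)=(1-a)x-Kx^2$ on $[0,x_1]$, continued as a constant afterwards. Choose $c>0$ with $c(1-x)^b\le x-F(x)$ on $[x_1,1]$. Then
$$x-\min\{g_1(x),\,c(1-x)^b\}$$
is a convex distribution function that dominates $F$. It is loyal with the same $a$ and $b$. Replacing $F$ by it can only increase $\sigma$.

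**Step 1: Removing nodes of small degree.** To *freeze* a non-seed is to forbid its activation. Call a node *small* if its degree is below a constant $D$, to be chosen later, and *large* otherwise. Let $p_v$ be the probability that $v$ becomes active when all small non-seeds are frozen. We claim that
$$\sigma(S)\le\sum_vp_v+D\sum_v(Pp)(v).\tag{4}$$
This is an adaptive form of the degree bound of [7, 8].

Run the original process by letting active nodes announce themselves one at a time, with nodes responding only to announcements. The order does not affect the final active set. Suppose that an inactive node $v$ has heard $j$ announcements. By convexity, the next one activates it with conditional probability
$$\frac{F((j+1)/d_v)-F(j/d_v)}{1-F(j/d_v)}\le\frac1{d_v-j}.$$

Let $\Phi$ be the number of active nodes plus the number of edges between unannounced active nodes and inactive nodes. An announcement to $v$ removes one such edge. If it activates $v$, it adds one active node and at most $d_v-j-1$ such edges. Thus $\Phi$ is a supermartingale, and its final value is the size of the cascade.

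Let seeds and large nodes announce first, until none is waiting. The announced nodes are then exactly the active set of the process with small non-seeds frozen. A small non-seed $v$ is active at this moment with probability at most $(Pp)(v)$, because $F(x)\le x$. Each such node contributes at most $D$ to $\Phi$. Optional stopping gives (4).

**Step 2: An inequality at one node.** From now on, all small non-seeds are frozen. For a large non-seed $v$, let $X_v$ be the final active fraction of its neighbors when $v$ is also frozen. The runs with and without freezing $v$ agree until $v$ activates. So $v$ activates exactly when $U_v\le F(X_v)$.

Put $\psi=\varphi\circ F$, which is convex and increasing, and define
$$w_v=\mathbb E\,\psi\big(\min\{X_v,\,1-\tfrac1{2d_v}\}\big).$$
Set $w_v=0$ at all other nodes. Since $\psi\ge F$ and $F(1/2)>0$, we have $p\le\mathbf 1_S+Cw$.

Fix a large non-seed $v$ whose fraction $s=(P\mathbf 1_S)(v)$ of seeded neighbors is at most $1/2$, and freeze $v$. Let $u_1,\dots,u_m$ be its non-seed neighbors, so that $m=(1-s)d_v\ge D/2$. Let $X$ be the fraction of them that become active.

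If $u_i$ is small, put $\pi_i=0$. Otherwise, let $\pi_i$ be $F$ evaluated at the final active fraction of the neighbors of $u_i$ when $u_i$ is frozen as well. That fraction is at most $X_{u_i}$. It is also at most $1-1/d_{u_i}$, *because the frozen node $v$ is a neighbor of $u_i$*. Hence
$$\mathbb E\varphi(\pi_i)\le w_{u_i}.\tag{5}$$

Condition on the thresholds of all nodes other than $u_1,\dots,u_m$. Define $\pi_i^0$ like $\pi_i$, but with all of $u_1,\dots,u_m$ frozen. The first of these nodes to activate must have $U_{u_i}\le\pi_i^0$. So Lemma 3.2 applies. Its conclusion survives averaging over the conditioning.

Write $\varphi(x)=x+\int_{(0,1)}(x-t)_+\,\mu(dt)$ for a positive measure $\mu$, and put $\hat X=\min\{X,1-\frac1{2m}\}$. Integrate Lemma 3.2 against $\mu$ over $(0,1-\frac1{2m})$, and add the identity $\mathbb EX=\frac1m\sum_i\mathbb E\pi_i$. By Lemma 3.1, this interval has mass at most $m^2$ for large $m$. Also $X\le2\varphi(\hat X)$. Using (5), we obtain
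$$\mathbb E\big[(1-4m^{-5})\varphi(\hat X)-e(\hat X)\big]\le\frac1m\sum_iw_{u_i},\tag{6}$$
where
$$e(x)=10\sqrt{\frac{\ln m}m}\int_{(0,x)}\sqrt{1-t}\;\mu(dt).$$

We bound $e(x)$ in two ranges, taking $D$ large. Here $\varphi'$ denotes the left derivative.

- Suppose that $1-x\ge m^{-1/4}$. The integral is at most $\varphi'(x)-1$. Lemma 3.1 and convexity bound this by $C\varphi(x)/(1-x)$. Thus $e(x)\le Cm^{-1/5}\varphi(x)$.
- Suppose that $\frac1{2m}\le1-x<m^{-1/4}$. Then $z=\Theta(\ln m)$. Integration by parts and Lemma 3.1(3) bound the integral by $O(z^{\kappa-1}e^{z/2})=O(z^{\kappa-1}\sqrt m)$. Thus $e(x)=O(z^{-1/2})\varphi(x)$, and so $e(x)+4m^{-5}\varphi(x)\le z^{-1/4}\varphi(x)$.

Apply Lemma 3.1(2) in the first range and Lemma 3.1(3) in the second. In both, the integrand in (6) is at least $(1-Cm^{-1/5})\psi(\hat X)/a$. Therefore
$$\mathbb E\psi(\hat X)\le a(1+Cm^{-1/5})\,\frac{(Pw)(v)}{1-s}.\tag{7}$$

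**Step 3: Adding the seeds.** The definitions give
$$1-\min\{X_v,1-\tfrac1{2d_v}\}=(1-s)(1-\hat X).$$
We have $1+\psi(1-y)=\Theta(\ln^\kappa(2/y))$ on $(0,1]$. Together with convexity and $s\le1/2$, this gives
$$\psi(1-(1-s)y)\le\psi(1-y)+4s\,\psi(1-y/4)\le(1+Cs)\psi(1-y)+Cs.$$
Put $W=\max_uw_u$. Combining the last bound with (7), we get
$$w_v\le a(1+C_1d_v^{-1/5})(Pw)(v)+C_1s(1+W),\tag{8}$$
where $C_1$ does not depend on $D$. Let $\beta=(1+a)/2$, and now fix $D$ so large that also $a(1+C_1D^{-1/5})\le\beta$.

Put $s_0=\min\{\frac12,\frac{1-\beta}{2C_1}\}$. A large non-seed $v$ with $s\ge s_0$ has $d_v\le\min\{|S|/s_0,\Delta\}$. For such a node,
$$w_v\le\psi(1-\tfrac1{2d_v})\le C\Lambda.$$
If the maximum $W$ is attained at a large non-seed with $s<s_0$, then (8) gives $W\le\beta W+\frac{1-\beta}2(1+W)$, so $W\le1$. In all cases $W\le C\Lambda$.

Define $a_v=\min\{\beta,\,a(1+C_1d_v^{-1/5})\}$ and $\tilde P(v,u)=a_vP(v,u)$. Use (8) when $s<s_0$, and use $w_v\le C\Lambda s/s_0$ when $s\ge s_0$. This shows that, at every node,
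$$w\le\tilde Pw+C\Lambda\,P\mathbf 1_S.$$
The row sums of $\tilde P$ are at most $\beta<1$, and $P\le\tilde P/a$. By iteration, each of $w$, $p$ and $Pp$ is at most $C\Lambda\sum_{t\ge0}\tilde P^t\mathbf 1_S$. Substituting into (4) and reversing paths as in (1), we obtain
$$\sigma(S)\le C\Lambda\sum_{u\in S}d_u\,\mathbb E_u\sum_{t\ge0}\frac{a_{Z_1}\cdots a_{Z_t}}{d_{Z_t}}.\tag{9}$$

**Step 4: The errors do not accumulate.** Fix a trajectory $Z_0,Z_1,\dots$, and let $M=\max_ta^t/d_{Z_t}\in(0,1]$. Let $t_0$ be the largest integer with $a^{t_0}\ge M$. For $i\le t_0$ we have $1/d_{Z_i}\le Ma^{-i}\le a^{t_0-i}$. So for $t\le t_0$,
$$a_{Z_1}\cdots a_{Z_t}\le a^t\exp\Big(C_1\sum_{i\le t_0}a^{(t_0-i)/5}\Big)\le Ca^t.$$
For $t>t_0$, the product is at most $Ca^{t_0}\beta^{t-t_0}$. Since $a^{t_0}<M/a$, these terms sum to $O(M)$. Hence on every trajectory
$$\sum_{t\ge0}\frac{a_{Z_1}\cdots a_{Z_t}}{d_{Z_t}}\le C\sum_{t\ge0}\frac{a^t}{d_{Z_t}}.$$
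By (1) and (9), $\sigma(S)\le C\Lambda\,r(S)$. ∎

## E Proofs of Propositions 4.1 and 4.2

**Proposition 4.1.** Write $r_\alpha$ for PageRank with damping factor $\alpha\in\{a,a'\}$. For large $T$, put $Q=\lceil(2/\min\{a,a'\})^T\rceil$. A *chain* consists of $T$ blocks of $Q$ nodes, with consecutive blocks completely joined. Each node of its last block has $Q$ private leaves. Join a hub $s$ to the first blocks of $Q^2$ disjoint chains, so that $d_s=Q^3$.

Let $\tau\ge T$ be the first time that the walk from $s$ reaches a last block. Then $\mathbb E\alpha^\tau\ge(\alpha/2)^T\ge1/Q$. Every node other than a leaf has degree at least $Q$. The walk meets no leaf up to time $\tau$, and it enters one at time $\tau+1$ with probability $1/2$. So (1) gives
$$r_\alpha(s)=\Theta(Q^3\,\mathbb E\alpha^\tau)=\Omega(Q^2),$$
while every other node has $r_\alpha=O(Q)$. Since $\tau\ge T$, the values $r_a(s)$ and $r_{a'}(s)$ differ by a factor $R=e^{\Omega(T)}$.

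Add a disjoint star with $\lceil\sqrt{r_a(s)r_{a'}(s)}\,\rceil$ leaves. For both damping factors, the PageRank of its center is of the order of its number of leaves. Ranking by $r_{a'}$ therefore selects whichever of the center and the hub has the smaller $r_a$. By Theorem 3.3, it loses a factor $\Omega(\sqrt R)$. Finally, $n=e^{O(T)}$. ∎

**Proposition 4.2.** Take $H$ and $k_0$ as in Appendix A, and orient each edge of $H$ in both directions. Put $V_0=V(H)$, and add layers $V_1,\dots,V_T$ of sizes $\lceil N^2\lambda^i\rceil$, for a constant $\lambda>1$ chosen below. Include all arcs from $V_{i-1}$ to $V_i$. The budget is $k_0$. If $H$ has a cover of size $k_0$, seeding it activates all $n$ nodes.

Otherwise, every seed set misses a matching of $H$ with $\Omega(N)$ edges. An edge of this matching stays inactive if both of its endpoints have thresholds above $2/3$. These events are independent and have constant probability. So for some constant $x_0<1$, the active fraction of $V_0$ is at most $x_0$ with probability $1-e^{-\Omega(N)}$.

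Choose $\theta<1$ with $F(x)\le\theta x$ on $[0,x_0]$, and a rational $\lambda\in(1,1/\theta)$. Suppose that the active fraction of $V_{i-1}$ is at most $x_0\lambda^{-(i-1)}$. The expected number of active nodes in $V_i$ is then at most $\theta\lambda\cdot x_0\lambda^{-i}|V_i|+N$. By Chernoff's bound, the active fraction of $V_i$ is at most $x_0\lambda^{-i}$, except with probability $e^{-\Omega(N^2)}$.

Take $T=\Theta(\log N)$ so that $n\ge N^{3/\epsilon'}$. Every seed set then has influence $O(TN^2)+ne^{-\Omega(N)}<n^{\epsilon'}$. ∎
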